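# Random Forests with Many Weak Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Breiman's classification forest, with bootstrap resampling, greedy Gini splits and trees grown to purity, when every feature is a faint measurement of a few latent factors. If the signal $\delta$ in each feature satisfies $\delta^2\log n\to0$, then no decision tree with at most $n$ leaves is asymptotically better than a constant classifier. We prove that the majority vote of the forest can nevertheless attain the Bayes risk, even while it fits noisy labels. This confirms, for the unmodified algorithm in a Gaussian factor model, a phenomenon that Breiman reported in 2001. The result follows from an asymptotic formula for the fraction of votes, valid for $\delta$ almost as small as $1/\log n$. For one factor we also determine the limit when $\delta^2\log n$ does not vanish. It gives a necessary and sufficient condition for consistent probability estimation, and a sharp threshold for classification with unbalanced classes.

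## 1 Introduction

Section 9 of the paper that introduced random forests [3] describes a simulation with 1000 inputs, none of which says much about the class. The individual trees misclassified 60% or more of the test points. Their vote misclassified about 3%, against a Bayes error of about 1%.

The consistency theory of forests does not explain this experiment. The theorems for forests with greedy splits [5, 7, 10] rest on showing that a single tree already approximates the regression function. This leaves a basic question. *Can Breiman's algorithm attain the Bayes risk when no tree of the size it grows is better than guessing?*

We show that it can. Our setting is the factor model

$$
X_j=\delta\,a_j^\top Z+\xi_j\quad(j=1,\dots,p),\qquad \mathbb P(Y=1\mid Z)=f(Z).\tag{1}
$$

Here $Y\in\{0,1\}$, the latent vector $Z$ and the loadings $a_j$ lie in the unit ball of $\mathbb R^K$, and the $\xi_j$ are independent standard normal variables, independent of $(Z,Y)$. We observe $n$ independent copies of $(X,Y)$. A two-component Gaussian mixture with randomly flipped labels is the case $K=1$, $Z=\pm1$.

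The behavior of the forest is governed by

$$
\lambda=\frac2\pi\,\delta^2\log_2 n .\tag{2}
$$

This is the Fisher information in $\log_2 n$ median splits. When $\lambda\to0$, Theorem 1 shows that all trees with at most $n$ leaves are asymptotically useless. Our main result, Theorem 4, shows that the fraction $\hat f(X)$ of trees voting for class 1 is then a constant plus a linear function of $Z$ of size $\lambda$, with an error of smaller order. In symmetric problems the sign of this linear function is the Bayes rule. Table 1 collects the conclusions.

| | $\lambda\to0$ | $\lambda\to\lambda_0\in(0,\infty)$ | $\lambda\to\infty$ |
|---|---|---|---|
| Model | $K$ factors | one factor | one factor with a density |
| $\hat f(X)$ | $\mathbb EY+\lambda\cdot(\text{linear in }Z)+o(\lambda)$ | $v_{\lambda_0}(Z)+o(1)$ | $f(Z)+o(1)$ |
| Probability estimate | inconsistent | inconsistent | consistent |
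| Vote, symmetric one-factor model | Bayes optimal | Bayes optimal | Bayes optimal |

*Table 1. The forest under the assumptions of Section 4. Errors are in $L^2$, and $v_\lambda$ is defined in (4).*

The results cover the default number $\lfloor\sqrt p\rfloor$ of candidate features, with $p$ any fixed positive power of $n$. They hold with or without the bootstrap. Without it the forest interpolates the data, and they control both its bias and its variance. These two questions are left open for interpolating Breiman forests in [1].

Section 2 gives the lower bound for single trees. Section 3 states the assumptions on the model and derives its population-level properties. Section 4 contains the results on the forest, a comparison with earlier work, and the limits of our analysis. The proofs are in the Appendix.

### 1.1 Notation

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\xi$ for an independent standard normal variable. We set $\ell=\log n$, $\kappa=2\delta^2/\pi$ and $\bar\lambda=\min(\lambda,1)$. The law of $Z$ is $\nu$, and $\bar f=\mathbb EY$.

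Positive constants $c,C$ may vary between lines and may depend on the fixed ingredients of the model. Every $o(\cdot)$ is taken as $n\to\infty$ and is bounded by a deterministic sequence, uniformly over nodes and values of $Z$.

## 2 Single trees and the trivial risk

The risk of a classifier $h$ is $R(h)=\mathbb P(h(X)\ne Y)$, computed over a new observation. We compare it with

$$
R_0=\min(\bar f,1-\bar f)\qquad\text{and}\qquad R^*=\mathbb E\min\{f(Z),1-f(Z)\}.
$$

The first is the risk of the best constant. The second is the risk of an oracle who sees $Z$. No classifier based on $X$ has risk below $R^*$, so convergence to $R^*$ implies Bayes consistency.

**Theorem 1.** *Fix the loadings in model (1). Let $T$ be a decision tree with axis-parallel splits, at most $L$ leaves, and values in $[0,1]$. Then for all $\|z\|\le1$,*

$$
\big|\mathbb E[T(X)\mid Z=z]-\mathbb E[T(X)\mid Z=0]\big|\le\delta\sqrt{\log L}.
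$$

*If $T$ takes values in $\{0,1\}$, then $R(T)\ge R_0-\delta\sqrt{\log L}$.*

The tree may be chosen with full knowledge of the distribution. A tree grown on $n$ points has at most $n$ leaves. Hence, when $\lambda\to0$, no splitting criterion or pruning rule produces a useful tree.

Theorem 1 is a Gaussian counterpart of O'Donnell and Servedio's bound on the degree-one Fourier coefficients of decision trees [9].

## 3 Factor models with weak inputs

**Assumption 1.** $K$, $\nu$ and $f$ are fixed. The loadings are drawn once, independently, from a fixed law whose support $\mathcal A$ lies in the unit ball. The signal satisfies

$$
\frac{(\log\log n)^2}{\log n}\le\delta\le\frac1{(\log\log n)^2}.
$$

Expectations involving the forest include the draw of the loadings. Taking all loadings equal is allowed. Some results use the following additional structure.

**Assumption 2.** $K=1$, $\nu$ is not a point mass, and $\max_{a\in\mathcal A}|a|=1$. There are $c_0,C_0>0$ such that $c_0(z-z')\le f(z)-f(z')\le C_0(z-z')$ for $-1\le z'<z\le1$.

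### 3.1 Best splits (population level)

Suppose $Z$ has a law $\mu$ on the unit ball. Consider a feature with loading $a$, and let $I$ indicate that it exceeds $x$. The population gain of this split is

$$
\Gamma_\mu(a,x)=\operatorname{Var}\big(\mathbb E[Y\mid I]\big)=\frac{\operatorname{Cov}(Y,I)^2}{q(1-q)},\qquad q=\mathbb EI .
$$

Put $\gamma_\mu=\operatorname{Cov}_\mu(Z,f(Z))\in\mathbb R^K$ and $J(x)=\varphi(x)^2/\{\Phi(x)\Phi(-x)\}$.

**Lemma 2.** *The function $J$ vanishes at infinity and has the unique maximum $J(0)=2/\pi$. Uniformly in $\mu$, $\|a\|\le1$, $x\in\mathbb R$ and $\delta\le1$,*

$$
\Gamma_\mu(a,x)=\delta^2\big\{(a^\top\gamma_\mu)^2J(x)+O(\delta)\big\}.\tag{3}
$$

*Under Assumption 2, moreover, $\Gamma_\mu(a,x)=\delta^2\gamma_\mu^2\{a^2J(x)+O(\delta)\}$ and $\gamma_\mu\ge c_0\operatorname{Var}_\mu Z$.*

A greedy tree therefore prefers to cut near the median, along the loading best aligned with $\gamma_\mu$.

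### 3.2 A Gaussian experiment

Under Assumption 2, define

$$
g_\lambda(s)=\frac{\int f(u)\,e^{us-\lambda u^2/2}\,\nu(du)}{\int e^{us-\lambda u^2/2}\,\nu(du)},\qquad
v_\lambda(z)=\mathbb E\,g_\lambda\big(\lambda z+\sqrt\lambda\,\xi\big).\tag{4}
$$

Thus $g_\lambda$ is the posterior mean of $f(Z)$ given the observation $\lambda Z+\sqrt\lambda\,\xi$. The function $v_\lambda$ averages this posterior mean over the observation noise.

**Lemma 3.** *Under Assumption 2, $\mathbb Ev_\lambda(Z)=\bar f$ and $\mathbb E\{v_\lambda(Z)-f(Z)\}^2\le C_0^2/\lambda$. For each $\Lambda<\infty$ there is $c>0$ such that, for all $0<\lambda\le\Lambda$,*

$$
\inf_{|z|\le1}v_\lambda'(z)\ge c\lambda\qquad\text{and}\qquad\mathbb E\{v_\lambda(Z)-f(Z)\}^2\ge c .
$$

## 4 Random forest prediction with weak inputs

The forest consists of $M$ trees, grown independently given the data [3, 4].

1. Each training point receives a weight $w_i$. The weights are either the counts of a bootstrap sample of size $n$, or all equal to one. Points with $w_i>0$ are *in-bag*.
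2. A node whose in-bag points all have the same label is a leaf, and votes for that label.
3. At any other node, $m$ of the $p$ features are drawn without replacement. Over these features, and over the midpoints between consecutive in-bag values, the split maximizes
$$
G=\frac{W_LW_R}{W_L+W_R}\,(\bar Y_L-\bar Y_R)^2 .
$$
Here $W_L,W_R$ are the total weights of the children and $\bar Y_L,\bar Y_R$ their weighted mean labels. Ties between features are broken at random, and ties within a feature to the left.

The gain $G$ is the decrease in the weighted sum of squares, so this is the Gini criterion. Let $\hat f(x)$ be the fraction of trees voting for 1, and let $\hat y(x)=\mathbf 1\{\hat f(x)>1/2\}$.

**Assumption 3.** For a fixed $b\in(0,1)$, we have $n^b\le m\le n^{1/b}$ and $m\le p^{1-b}$. Also $M\ge\log^2n$.

### 4.1 Optimal votes from uninformative trees

Write $\gamma=\operatorname{Cov}(Z,Y)$. The next theorem needs no regularity of $f$.

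**Theorem 4 (Main result).** *Suppose Assumptions 1 and 3 hold and $\lambda\to0$. Suppose the maximum of $|a^\top\gamma|$ over $\mathcal A$ is positive and its maximizer $a_*$ is unique up to sign. Then*

$$
\mathbb E\Big[\hat f(X)-\bar f-\lambda\,(a_*^\top\gamma)\,a_*^\top(Z-\mathbb EZ)\Big]^2=o(\lambda^2).
$$

After an affine rescaling, the vote fraction is thus a consistent estimate of the unobserved variable $a_*^\top Z$.

**Corollary 5.** *Suppose Assumptions 1 and 3 hold and $\lambda\to0$. Suppose that $\bar f=1/2$, $\gamma\ne0$, and $\mathcal A$ contains one of $\pm\gamma/\|\gamma\|$. Suppose also that $\gamma^\top(Z-\mathbb EZ)$ and $f(Z)-1/2$ have the same sign almost surely. Then*

$$
\mathbb ER(\hat y)\to R^*,\qquad\text{whereas}\qquad\inf_TR(T)\to\tfrac12 .
$$

*The infimum is over all classification trees with at most $L_n$ leaves, for any $L_n\ge1$ with $\delta^2\log L_n\to0$. This includes every tree in the forest.*

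**Remark 1.** Two models satisfy these conditions.

1. *Gaussian mixture with label noise.* Let $Z=\pm1$ with equal probability, let $a_j=\pm1$, and let $Y$ be $\mathbf 1\{Z=1\}$ flipped with probability $\eta<1/2$. Then $R^*=\eta$.
2. *Logistic factor regression.* Let $Z$ be spherically symmetric and nondegenerate, let $f(z)=1/(1+e^{-\beta^\top z})$ with $\beta\ne0$, and let the loadings be uniform on the unit sphere.

At the smallest $\delta$ that we allow, $\lceil\log^2n\rceil$ greedy trees reach the Bayes risk together. The best single tree with $\exp(\log^{1.9}n)$ leaves still has error tending to $1/2$.

**Remark 2.** Theorem 4 also shows a cost of greediness. Suppose the loadings are uniform on the $K$ coordinate vectors and one coordinate of $\gamma$ is strictly largest in absolute value. To leading order, the forest then uses only that factor.

### 4.2 The critical regime in the one-factor model

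**Theorem 6.** *Suppose Assumptions 1–3 hold. Suppose either that $\lambda$ is bounded, or that $\nu$ has a density bounded away from zero and infinity on $[-1,1]$. Then*

$$
\mathbb E\big[\hat f(X)-v_\lambda(Z)\big]^2=o(\bar\lambda^2).
$$

**Corollary 7.** *Under the conditions of Theorem 6:*

1. *$\mathbb E[\hat f(X)-f(Z)]^2\to0$ if and only if $\delta^2\log n\to\infty$.*
2. *For two independent test points, $\mathbb P\{Z>Z',\ \hat f(X)\le\hat f(X')\}\to0$.*
3. *If $\nu$ is symmetric and $f(-z)=1-f(z)$, then $\mathbb ER(\hat y)\to R^*$.*

The forest therefore ranks test points correctly throughout this range. Without symmetry, however, its majority vote can fail.

Consider the mixture of Remark 1 with $\mathbb P(Z=1)=\omega\in(0,1/2)$. Put

$$
\Pi=\mathbb P\big(Z=1\mid\lambda Z+\sqrt\lambda\,\xi\big),\qquad e(\lambda)=\mathbb E[\Pi(1-\Pi)].
$$

**Corollary 8.** *The equation $e(\lambda_c)=\omega/2$ has a unique solution $\lambda_c\in(0,\infty)$. In the unbalanced mixture, suppose Assumptions 1 and 3 hold and $\lambda\to\lambda_0\in[0,\infty)$. Then*

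$$
\mathbb ER(\hat y)\to\begin{cases}R_0&\text{if }\lambda_0<\lambda_c,\\ R^*&\text{if }\lambda_0>\lambda_c.\end{cases}
$$

*If the cutoff $1/2$ is replaced by $n^{-1}\sum_iY_i$, the expected risk tends to $R^*$ for every $\lambda_0$.*

### 4.3 Comparison with earlier results

**Strength and correlation.** Breiman [3] bounds the error of a forest in terms of the strength of its trees and their correlation, and attributes his experiment to low correlation. The bound leaves both quantities unevaluated. We use his device of computing a second moment from two trees. The work lies in finding the mean vote of a fully grown greedy tree to accuracy $o(\lambda)$.

**Consistency with greedy splits.** Scornet, Biau and Vert [10] treat additive models in fixed dimension. For fully grown trees they require a vanishing subsampling fraction and a hypothesis that they do not verify. Chi, Vossler, Fan and Lv [5] and Klusowski and Tian [7] allow high dimensions, but limit the depth.

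In all three works the approximation error of a single tree vanishes. This is impossible in the regime of Theorem 4. Indeed, applying Theorem 1 to $T=\mathbb E[Y\mid\text{leaf}]$ gives $\operatorname{Var}T=\operatorname{Cov}(T,Y)\to0$.

**Fully grown forests.** Wyner et al. [14] argue that averaging makes interpolation harmless. Arnould, Boyer and Scornet [1] prove this for median forests, whose splits ignore the labels, and give numerical evidence for Breiman's forest. Mei, Fan and Lv [8] show that uninformative features decorrelate trees built with population splits. Negative results appear in [2, 11, 15].

We know of no earlier theorem in which Breiman's forest is Bayes consistent while all of its trees have trivial risk.

### 4.4 Scope

Our results are asymptotic, and the proofs use large powers of $\log n$. They concern two classes, Gaussian noise and polynomially many candidate features. They therefore do not cover Breiman's exact simulation, which had ten classes, binary inputs and few candidates.

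Theorem 6 does not cover a discrete factor with $\lambda\to\infty$. We also do not know whether Corollary 5 extends to $\delta\ll1/\log n$. In that range, our bound on the effect of the last levels of the tree exceeds the signal.

## References

[1] L. Arnould, C. Boyer and E. Scornet. Is interpolation benign for random forest regression? *AISTATS*, 2023. arXiv:2202.03688.

[2] G. Biau, L. Devroye and G. Lugosi. Consistency of random forests and other averaging classifiers. *J. Mach. Learn. Res.* 9, 2008.

[3] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[4] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[5] C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. *Ann. Statist.* 50, 2022.

[6] J. Esary, F. Proschan and D. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38, 1967.

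[7] J. Klusowski and P. Tian. Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* 119, 2024.

[8] T. Mei, Y. Fan and J. Lv. Exogenous randomness empowering random forests. arXiv:2411.07554, 2024.

[9] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37, 2007.

[10] E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. *Ann. Statist.* 43, 2015.

[11] C. Tang, D. Garreau and U. von Luxburg. When do random forests fail? *NeurIPS*, 2018.

[12] J. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions. *Ann. Math. Statist.* 18, 1947.

[13] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

[14] A. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *J. Mach. Learn. Res.* 18, 2017.

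[15] *Inconsistency of deep random forests*. arXiv:2612.06569, 2026.

## Appendix A. Proofs

### A.1 Proof for Section 2

**Proof of Theorem 1.** Fix $z$, and let $h(\theta)=\mathbb E[T(X)\mid Z=\theta z]$ for $\theta\in[0,1]$. Condition on $Z=\theta z$. Differentiating the Gaussian density gives $h'(\theta)=\operatorname{Cov}(T,U)$, where $U=\delta\sum_j(a_j^\top z)\xi_j$. Since $\operatorname{Var}T\le1/4$,

$$
h'(\theta)^2\le\tfrac14\operatorname{Var}\big(\mathbb E[U\mid\text{leaf}]\big).
$$

The conditional means of $U$ along the path form a martingale. Given a node, the $\xi_j$ are independent normal variables truncated to intervals. A split on feature $j$ therefore changes only the conditional mean of $\xi_j$.

A unit-variance normal law truncated to an interval has variance at most one, and its exponential tilts are laws of the same kind. Hence, within the node, $\mathbb Ee^{s(\xi_j-\mathbb E\xi_j)}\le e^{s^2/2}$ for all $s$.

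Let the less likely child have conditional probability $q\le1/2$, and let it shift the mean of $\xi_j$ by $d$. Jensen's inequality gives $qe^{sd}\le e^{s^2/2}$. Taking $s=d$ yields $d^2\le2\log(1/q)$. The martingale increment thus has conditional variance at most

$$
\delta^2\frac{qd^2}{1-q}\le4\delta^2q\log(1/q).
$$

This is at most $4\delta^2$ times the entropy of the split. By the chain rule, the expected sum of these entropies is the entropy of the leaf, which is at most $\log L$. So $|h'|\le\delta\sqrt{\log L}$, which proves the first claim.

For the second claim,

$$
R(T)=\mathbb E\big[f(Z)+(1-2f(Z))\,\mathbb E[T\mid Z]\big]\ge\bar f+(1-2\bar f)h(0)-\delta\sqrt{\log L},
$$

and $\bar f+(1-2\bar f)h(0)\ge R_0$ because $h(0)\in[0,1]$. ∎

### A.2 Proofs for Section 3

We use the Mills ratio bound

$$
\frac{\varphi(x)}{\Phi(x)\Phi(-x)}\le C(1+|x|).\tag{5}
$$

**Proof of Lemma 2.** For $x\neq0$, the square $[-|x|,|x|]^2$ has smaller Gaussian measure than its circumscribed disc. Thus $(2\Phi(x)-1)^2<1-e^{-x^2}$, which rearranges to $J(x)<2/\pi=J(0)$. By (5), $J(x)\le C(1+|x|)\varphi(x)$, so $J$ decays faster than any exponential.

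Taylor's formula gives

$$
\mathbb E[I\mid Z]=\Phi(\delta a^\top Z-x)=\Phi(-x)+\delta\varphi(x)\big\{a^\top Z+O(\delta e^{2|x|})\big\}.\tag{6}
$$

Hence $\operatorname{Cov}(Y,I)=\delta\varphi(x)\{a^\top\gamma_\mu+O(\delta e^{2|x|})\}$. By (5), $q(1-q)=\Phi(x)\Phi(-x)e^{O(\delta(1+|x|))}$. These two estimates and the decay of $J$ give (3).

Under Assumption 2, let $Z'$ be an independent copy of $Z\sim\mu$. Then

$$
\operatorname{Cov}(Y,I)=\tfrac12\mathbb E\big[\{f(Z)-f(Z')\}\{\Phi(\delta aZ-x)-\Phi(\delta aZ'-x)\}\big].
$$

We have $\{f(Z)-f(Z')\}(Z-Z')\ge c_0(Z-Z')^2\ge0$. This gives $\gamma_\mu\ge c_0\operatorname{Var}_\mu Z$. With the mean value theorem, it also gives $\operatorname{Cov}(Y,I)=\delta a\gamma_\mu\varphi(x)e^{O(\delta(1+|x|))}$. The refined formula follows as before. ∎

**Proof of Lemma 3.** Let $S=\lambda Z+\sqrt\lambda\,\xi$. The identity $\mathbb Ev_\lambda(Z)=\bar f$ is the tower property. Compare the posterior mean with the estimate obtained by clipping $S/\lambda$ to $[-1,1]$ and applying $f$. This gives $\mathbb E\{g_\lambda(S)-f(Z)\}^2\le C_0^2/\lambda$, and Jensen's inequality transfers the bound to $v_\lambda$.

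The posterior given $S=s$ has density at least $e^{-2|s|-\lambda/2}$ with respect to $\nu$. Therefore

$$
\operatorname{Var}(Z\mid S=s)\ge e^{-2|s|-\lambda/2}\operatorname{Var}Z .
$$

Now $g_\lambda'(s)=\operatorname{Cov}(f(Z),Z\mid S=s)\ge c_0\operatorname{Var}(Z\mid S=s)$ and $v_\lambda'(z)=\lambda\,\mathbb Eg_\lambda'(\lambda z+\sqrt\lambda\,\xi)$. This proves the bound on $v_\lambda'$. Finally,

$$
\mathbb E\big[f(Z)\{f(Z)-v_\lambda(Z)\}\big]=\mathbb E\operatorname{Var}(f(Z)\mid S)\ge c_0^2\,\mathbb E\operatorname{Var}(Z\mid S)\ge c,
$$

and the Cauchy–Schwarz inequality gives the last claim. ∎

### A.3 Reduction to the top of a single tree

Assumptions 1 and 3 hold from now on, and $n$ is large. We first replace the trees by ones that never reuse a feature. We then cut such a tree at nodes of polylogarithmic size. Above the cut, empirical and population splits are close. Below it, we show that the expected vote barely changes.

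Let $\mathcal L$ be generated by the training variables $(Z_i,Y_i)_{i\le n}$ and the latent vector $Z$ of the test point. A *column* consists of a loading and the values of its feature at all $n+1$ points. Given $\mathcal L$, the columns are i.i.d.

An *ideal tree* has its own weights and its own infinite sequence of blocks, each consisting of $m$ new columns. All nodes at depth $t-1$ use block $t$ as their candidates. Ties between candidates are broken by independent uniform priorities. We write $T^*$ for the vote of this tree at the test point. Two ideal trees are independent given $\mathcal L$.

**Lemma 9.** *Let $T_1,T_2$ be the votes of two trees of the forest at the test point. For every integer $D$, they can be coupled with the votes of two ideal trees, with the same $\mathcal L$, so that*

$$
\mathbb P\{(T_1,T_2)\ne(T_1^*,T_2^*)\}\le\frac{16D^2m}{p}+2\,\mathbb P\{\text{the ideal test path has more than }D\text{ splits}\}.
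$$

*Proof.* Condition on $\mathcal L$ and both weight vectors. Draw in advance the candidate indices for the first $D$ steps of each test path. This gives $2D$ steps with $m$ slots each. Call a slot *repeated* if its index occurs in another slot, and let $b_s$ count the repeated slots of step $s$. Then $\mathbb Eb_s\le2Dm^2/p$.

Condition also on the indices, and consider three runs of the two paths.

- The real run uses the actual columns.
- The ideal run replaces the column in each repeated slot by an independent copy.
- The reduced run deletes the repeated slots.

We may assume that all $b_s<m$, since otherwise the bound below is trivial.

The real run agrees with the reduced run unless, at some step, a repeated slot beats all retained slots at the node of the reduced run. That node depends only on retained slots of earlier steps. Given the node, any one repeated slot and the $m-b_s$ retained slots of step $s$ have i.i.d. columns and priorities. The repeated slot therefore wins with probability $1/(m-b_s+1)$.

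The probability of disagreement is thus at most

$$
\sum_s\min\Big\{1,\frac{b_s}{m-b_s+1}\Big\}\le\sum_s\frac{2b_s}m .
$$

The same argument compares the ideal and reduced runs. Taking expectations gives the first term of the lemma. The second accounts for paths that have not ended after $D$ steps. ∎

We now work with one ideal tree. Let $\mathcal G$ be generated by its training data, loadings, weights and priorities. Let $P$ be the law of a new observation given the loadings, and $P_z$ its law given also $Z=z$.

For a box $B$, let $\nu_B$ be the law of $Z$ given $X\in B$, and put $f_B=P(Y=1\mid B)$. Let $k_B$ be the number of distinct in-bag points in $B$, let $W_B$ be their total weight, and let $y_B$ be their unweighted mean label.

The next lemma is a uniform bound of the kind used in [5, 13].

**Lemma 10.** *There is an event $\mathcal E\in\mathcal G$ with $\mathbb P(\mathcal E^c)\le C/n$ on which the following statements hold for the first $\lfloor2\ell\rfloor$ blocks.*

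1. *The loadings of each block form an $o(1)$-net of $\mathcal A$.*
2. *If $B$ is an intersection of at most $2\ell-1$ coordinate half-spaces and $nP(B)\ge\ell^{22}/3$, then*
$$
W_B=(1+o(1))\,nP(B),\qquad W_B/3\le k_B\le W_B,\qquad|y_B-f_B|\le\ell^{-9}.
$$
3. *For every split of such a box, $G/W_B$ is within $\ell^{-9}$ of the population gain under $P(\cdot\mid B)$.*

*Proof.* For fixed $\varepsilon$, a block fails to be an $\varepsilon$-net with probability at most $C_\varepsilon e^{-c_\varepsilon m}$. Letting $\varepsilon$ decrease slowly gives part 1.

With probability at least $1-C/n$, all weights are at most $\ell$ and at least $n/2$ points are in-bag. For the bootstrap, this follows from $\mathbb P(w_i\ge j)\le1/j!$ and McDiarmid's inequality. Condition on such weights and on the loadings. The training rows are then i.i.d. Let $\hat P$ be either the weighted empirical measure or the uniform measure on the in-bag points. In both cases each point has mass at most $\ell/n$.

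Round all thresholds to marginal quantiles of order $i/n^2$. Every intersection of at most $2\ell$ half-spaces lies between two rounded boxes whose probabilities differ by at most $2\ell/n^2$. There are $e^{O(\ell^2)}$ rounded boxes, because $m\le n^{1/b}$. Bernstein's inequality and a union bound give, with probability at least $1-1/n$,

$$
|\hat P(A)-P(A)|\le C\Big(\sqrt{\ell^3P(A)/n}+\ell^3/n\Big).
$$

This holds for every such intersection $A$, and for its intersection with $\{Y=1\}$. If $A\subset B$ with $B$ as in part 2, the right side is $O(\ell^{-9.5})P(B)$. Part 2 follows, and conditional probabilities given $B$ are estimated to within $O(\ell^{-9.5})$.

Let $u$, $q$ and $s$ be the conditional probabilities of $\{Y=1\}$, of the left child, and of their intersection. The gain is

$$
\frac{s^2}q+\frac{(u-s)^2}{1-q}-u^2,
$$

with $0/0=0$. The map $(s,q)\mapsto s^2/q$ is Lipschitz on $\{0\le s\le q\}$, so part 3 follows. ∎

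The next lemma treats the small nodes, where greedy splits fit the label noise. It rests on the fact that CART selects its split using ranks alone. Its telescoping step adapts the idea of statistically equivalent blocks [12] to observations with unequal means.

**Lemma 11.** *Fix $\mathcal L$ and the weights. Start from a node with $k$ distinct in-bag points, total weight $W\le3k$ and unweighted mean label $y$, where $\ell^{21}\le k\le2\ell^{22}$. Grow the tree to purity with new columns. Then*

$$
|\mathbb P(T^*=1)-y|\le C\Big\{\delta(\log\ell)^{3/2}+\frac{\log\ell}{\ell}\Big\}=o(\bar\lambda).
$$

*Proof.* We may give every node its own independent block, since this does not change the law of the test path. Subtract from each feature its mean $\delta a^\top Z$ at the test point. The test value is then standard normal, and the training values are independent $N(\mu_i,1)$ with $|\mu_i|\le2\delta$.

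*Step 1: there are few leaves.* Put $r=\lfloor\log m/(4\log k)\rfloor\ge c\ell/\log\ell$. Fix a node and a nonempty proper subset $A$ of at most $r$ of its points.

Choose $x$ with $\Phi(x+2\delta)=1/(2k)$. Then $|x|\le C\sqrt{\log k}$, and (5) gives $\Phi(x-2\delta)\ge1/(4k)\ge k^{-2}$. A given candidate puts exactly the points of $A$ below $x$ with probability at least $k^{-2r}/2\ge1/(2\sqrt m)$. So some candidate separates $A$ from the rest of the node, except with probability $e^{-\sqrt m/2}$.

At each impure node, consider a class holding at most half of the weight. If it has at most $r$ points, let $A$ be the whole class. Otherwise let $A$ be its first $r$ points. Fewer than $k$ nodes are split, so all these separations are available except with probability $ke^{-\sqrt m/2}$.

In the first case a perfect split is available, so the chosen split has two pure children. In the second case the chosen split has $G\ge r/4$, because $A$ has weight at least $r$ and its label differs from the node mean by at least $1/2$.

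The gains sum to at most $W/4$, so there are at most $W/r$ splits of the second kind. Splits of the first kind are terminal, so there are at most $W/r+1$ of them. The number $L$ of leaves is then at most $2W/r+2$. Since always $L\le k$,

$$
\mathbb E[L/k]\le C\log\ell/\ell .\tag{7}
$$

*Step 2: one step of the test point.* Reveal, from the top down, the loadings, the priorities, and the order of each node's points in each of its candidates. This determines the selected features and the partition of the training points. Given this information, the blocks at different nodes remain independent, because the conditioning restricts each block separately.

Consider a node with $d$ points, of which $j$ go left. Number the points in increasing order of the selected feature. Their values $V_1<\dots<V_d$ have conditional density proportional to $\prod_i\varphi(v_i-\mu_i)$ on the ordered cone. The threshold is at most $V_{j+1}$, so the test point goes left with probability at most $\mathbb E\Phi(V_{j+1})$.

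Let $V'_{(1)}<\dots<V'_{(d)}$ be the order statistics of $d$ independent $N(2\delta,1)$ variables. The law of $V$ is their law reweighted by

$$
\rho=\exp\Big\{\sum_i(\mu_i-2\delta)V'_{(i)}\Big\}.
$$

The weight $\rho$ is nonincreasing in each of the independent variables, while $\Phi(V'_{(j+1)})$ is nondecreasing in each. Two such functions have nonpositive covariance, by Harris's inequality (see [6]). Also, $u\mapsto\Phi(\Phi^{-1}(u)+2\delta)$ is concave. Therefore

$$
\mathbb E\Phi(V_{j+1})\le\mathbb E\Phi(V'_{(j+1)})\le\Phi\Big(\Phi^{-1}\Big(\frac{j+1}{d+1}\Big)+2\delta\Big).
$$

By (5) and $-\log\Phi\ge1-\Phi$, the derivative of $\log(-\log\Phi(x))$ is at most $C(1+|x|)$ in absolute value. Here $|x|\le C\sqrt{\log k}$. The last display is thus at most

$$
\Big(\frac{j+1}{d+1}\Big)^{1-\zeta},\qquad\zeta=C\delta\sqrt{\log k}.
$$

By reflection, the same bound holds for a right child with $j$ points.

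*Step 3: telescoping.* Multiply these bounds along a path. A leaf with $j$ points is reached with conditional probability at most $(k+1)^\zeta(j+1)/(k+1)$. The leaves are pure, so the conditional probability of the vote 1 is at most

$$
(k+1)^\zeta\,\frac{ky+L}{k+1}\le y+C\big(\zeta\log k+L/k\big).
$$

Here we used $\zeta\log k=O(\delta(\log\ell)^{3/2})\to0$. The same bound holds for the vote 0, with $1-y$ in place of $y$. The two probabilities sum to one, so (7) gives the stated inequality. Its right side is $o(\bar\lambda)$ by Assumption 1. ∎

We can now define the cut. Each proof in Section A.4 specifies a class of *regular* boxes, in terms of $P$. Let $B_t$ be the node at depth $t$ that contains the test point. Let $\tau$ be the first $t$ at which one of the following holds:

$$
nP(B_t)\le\ell^{22},\qquad B_t\text{ is not regular},\qquad B_t\text{ is a leaf},\qquad t\ge2\ell-2 .
$$

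Put $\mathcal N=\{\ell^{22}/3\le nP(B_\tau)\le\ell^{22}\}$.

**Proposition 12.** *For any measurable $v$ with values in $[-1,2]$,*

$$
\mathbb E[\hat f(X)-v(Z)]^2\le C\,\mathbb E\Big[\mathbf 1_{\mathcal E}\big\{\mathbb E[f_{B_\tau}\mid\mathcal G,Z]-v(Z)\big\}^2\Big]+C\,\mathbb P(\mathcal E\cap\mathcal N^c)+o(\bar\lambda^2).
$$

*Proof.* Let $\varepsilon=\mathbb P\{(\mathcal E\cap\mathcal N)^c\}$. On $\mathcal E\cap\mathcal N$, the ideal test path has at most $D=\lceil3\ell^{22}\rceil$ splits. Expand the square over pairs of trees and apply Lemma 9. Conditional independence of the ideal trees gives

$$
\mathbb E[\hat f(X)-v(Z)]^2\le\mathbb E\big\{\mathbb E[T^*\mid\mathcal L]-v(Z)\big\}^2+C\big(1/M+D^2m/p+\varepsilon\big).
$$

Both $1/M$ and $D^2m/p$ are $o(\bar\lambda^2)$, since $\ell\bar\lambda\to\infty$ and $m/p\le n^{-b^2}$.

Let $\mathcal F_t$ be generated by $\mathcal L$, the weights and the first $t$ blocks, including their test values and priorities. Then $\tau$ is a stopping time, and the blocks after $\tau$ consist of new columns given $\mathcal F_\tau$. Lemmas 10 and 11 give

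$$
\mathbb E[T^*\mid\mathcal F_\tau]=f_{B_\tau}+o(\bar\lambda)\qquad\text{on }\mathcal E\cap\mathcal N .
$$

The squared $L^2$ distance between $\mathbb E[T^*\mid\mathcal L]$ and $\mathbb E[f_{B_\tau}\mid\mathcal L]$ is therefore at most $o(\bar\lambda^2)+\varepsilon$. Finally, $\mathcal L\subset\sigma(\mathcal G,Z)$. Jensen's inequality and $\mathbb P(\mathcal E^c)\le C/n$ complete the proof. ∎

### A.4 Proofs for Section 4

Condition on $\mathcal G$ and assume that $\mathcal E$ holds. The tree is now fixed. We write $E_z$ for expectation over the test point given $Z=z$.

The candidates at a node $B$ do not occur in the definition of $B$. Their population gains are therefore $\Gamma_{\nu_B}(a,x)$.

Let $\alpha_s$ and $x_s$ be the loading and threshold at step $s$ of the test path. Let $\sigma_s=1$ if the path goes right, and $\sigma_s=-1$ otherwise. With $\psi=\varphi/\Phi$, put

$$
\Delta_s=\delta\,\alpha_s\sigma_s\,\psi(-\sigma_sx_s),\qquad S_t=\sum_{s\le t}\Delta_s .
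$$

Call a node *active* if it is regular, has depth at most $2\ell-1$, and satisfies $nP(B)>\ell^{22}$.

**Lemma 13.** *Suppose every active node is impure and is split at a threshold $o(1)$. Then:*

1. *$\tau\le t^*$ for a deterministic $t^*=(1+o(1))\log_2n$. If $B_\tau$ is regular, then $\mathcal N$ holds. On $\mathcal N$, $\tau=(1+o(1))\log_2n$.*
2. *For $t\le\tau$ and $\|u\|\le1$,*
$$
\log\frac{P_u(B_t)}{P_0(B_t)}=u^\top S_t-\frac\kappa2\sum_{s\le t}(\alpha_s^\top u)^2+o(\lambda).
$$
3. *For $s\le\tau$, we have $\Delta_s=\sigma_s\sqrt\kappa\,(1+o(1))\,\alpha_s$ and $E_z[\Delta_s\mid B_{s-1}]=\kappa\alpha_s\alpha_s^\top z+o(\kappa)$. Moreover, for $y>0$,*
$$
P_z\Big\{\max_{t\le\tau}\|S_t\|>C\lambda+y\Big\}\le Ce^{-cy^2/\lambda}.\tag{8}
$$

*Proof.* Each step up to time $\tau$ multiplies $P(B_t)$ by $1/2+o(1)$. Since $\log_2n<1.5\,\ell$, the depth limit is never reached. An active node is not a leaf. Part 1 follows.

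The features on a path are distinct, so

$$
P_u(B_t)=\prod_{s\le t}\Phi\big(\sigma_s(\delta\alpha_s^\top u-x_s)\big).\tag{9}
$$

Part 2 is Taylor's formula for $\log\Phi$, using $\psi'(0)=-2/\pi$.

The first claim of part 3 follows from $\psi(0)^2=2/\pi$. Direct calculation gives

$$
E_z[\Delta_s\mid B_{s-1}]=\delta\alpha_s\frac{\varphi(x_s)}{\Phi(x_s)\Phi(-x_s)}\big\{\Phi(\delta\alpha_s^\top z-x_s)-\Phi(-x_s)\big\}.
$$

This equals $\kappa\alpha_s\alpha_s^\top z+o(\kappa)$, because $4\varphi(0)^2=2/\pi$. The total drift is thus $O(\lambda)$. There are at most $t^*$ increments, each of size $O(\delta)$. The maximal form of Azuma's inequality, applied to each coordinate, gives (8). ∎

**Proof of Theorem 4.** Call $B$ regular if $|\log\{P_u(B)/P_0(B)\}|\le\lambda^{1/4}$ for all $\|u\|\le1$. For such a box, $d\nu_B/d\nu=1+o(1)$. Hence $\gamma_{\nu_B}=\gamma+o(1)$, and the mean of $\nu_B$ is $\mathbb EZ+o(1)$.

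By Lemmas 2 and 10, every candidate split of an active node satisfies

$$
G/W_B=\delta^2\big\{(a^\top\gamma)^2J(x)+o(1)\big\}.
$$

Some candidate has loading $a_*+o(1)$, and cutting it at zero has positive gain. The node is therefore impure, and the selected split satisfies

$$
(a^\top\gamma)^2J(x)\ge(a_*^\top\gamma)^2J(0)-o(1).
$$

The set $\mathcal A$ is compact, $J$ vanishes at infinity, and the maximizers are unique up to the sign of $a_*$. It follows that $x=o(1)$ and $a=\pm a_*+o(1)$.

Lemma 13 now applies. By its part 2 and by (8) with $y=\lambda^{1/4}/2$,

$$
P_z(\mathcal N^c)\le P_z(B_\tau\text{ is not regular})\le Ce^{-c/\sqrt\lambda}=o(\lambda^2).
$$

In particular, $E_z\tau=(1+o(1))\log_2n$.

For $s\le\tau$, let $I$ indicate that step $s$ goes right, and let $q=P(I=1\mid B_{s-1})$. Then

$$
f_{B_s}-f_{B_{s-1}}=\frac{\operatorname{Cov}(Y,I\mid B_{s-1})}{q(1-q)}\,(I-q).
$$

By (6), the covariance is $\delta\varphi(0)\alpha_s^\top\gamma+o(\delta)$, and

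$$
E_z[I\mid B_{s-1}]-q=\delta\varphi(0)\,\alpha_s^\top(z-\mathbb EZ)+o(\delta).
$$

Since $q=1/2+o(1)$,

$$
E_z[f_{B_s}-f_{B_{s-1}}\mid B_{s-1}]=\kappa\,(a_*^\top\gamma)\,a_*^\top(z-\mathbb EZ)+o(\kappa).
$$

Summing up to the bounded stopping time $\tau$ gives

$$
E_zf_{B_\tau}=\bar f+\lambda\,(a_*^\top\gamma)\,a_*^\top(z-\mathbb EZ)+o(\lambda).
$$

Proposition 12 finishes the proof. ∎

**Proof of Corollary 5.** Here $a_*=\pm\gamma/\|\gamma\|$. Theorem 4 shows that $(\hat f(X)-1/2)/\lambda-\gamma^\top(Z-\mathbb EZ)\to0$ in probability. By the sign condition,

$$
\mathbb ER(\hat y)-R^*=\mathbb E\Big[|2f(Z)-1|\,\mathbf 1\big\{\hat y(X)\ne\mathbf 1\{f(Z)>\tfrac12\}\big\}\Big]\to0.\tag{10}
$$

The statement about trees follows from Theorem 1, since $R_0=1/2$. ∎

**Proof of Theorem 6.** Call $B$ regular if $\operatorname{Var}_{\nu_B}Z\ge\ell^{-3}$. At an active node, $\delta^2\gamma_{\nu_B}^2\ge c\ell^{-8}$. Lemmas 2 and 10 then give

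$$
G/W_B=\delta^2\gamma_{\nu_B}^2\big\{a^2J(x)+o(1)\big\}.
$$

As in the proof of Theorem 4, the node is impure and the selected split has $x=o(1)$ and $a^2=1-o(1)$. So Lemma 13 applies. Passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

*Case 1: $\lambda$ is bounded.* If $|S_t|\le\log\ell$, part 2 of Lemma 13 gives $d\nu_{B_t}/d\nu\ge c\ell^{-2}$. Then $\operatorname{Var}_{\nu_{B_t}}Z\ge c\ell^{-2}$, so $B_t$ is regular. By (8),

$$
P_z(\mathcal N^c)\le Ce^{-c(\log\ell)^2}=o(\lambda^2).
$$

On $\mathcal N$, the density $d\nu_{B_\tau}/d\nu$ is proportional to $\exp\{uS_\tau-\lambda u^2/2+o(\lambda)\}$. Thus $f_{B_\tau}=g_\lambda(S_\tau)+o(\lambda)$ on $\mathcal N$.

We evaluate $E_zg_\lambda(S_\tau)$ by Lindeberg's method. The first four derivatives of $g_\lambda$ are joint cumulants of variables bounded by one, so they are bounded by absolute constants. Put

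$$
H(s,\theta)=\mathbb Eg_\lambda\big(s+\theta z+\sqrt\theta\,\xi\big).
$$

Then $\partial_\theta H=z\,\partial_sH+\frac12\partial_s^2H$. For $|\Delta|\le C\delta$ and $\theta\ge\kappa$,

$$
H(s+\Delta,\theta-\kappa)-H(s,\theta)=(\Delta-\kappa z)\,\partial_sH+\tfrac12(\Delta^2-\kappa)\,\partial_s^2H+O(\delta^3).
$$

By part 3 of Lemma 13, each increment of $H(S_t,(t^*-t)\kappa)$ up to time $\tau$ has conditional mean $o(\kappa)$. Therefore

$$
E_zH\big(S_\tau,(t^*-\tau)\kappa\big)=H(0,t^*\kappa)+o(\lambda)=v_\lambda(z)+o(\lambda).
$$

On $\mathcal N$ we have $(t^*-\tau)\kappa=o(\lambda)$, and $\partial_\theta H$ is bounded. Hence $E_zf_{B_\tau}=v_\lambda(z)+o(\lambda)$, and Proposition 12 applies.

*Case 2: $\lambda\to\infty$.* Now $\nu$ has a density bounded away from zero and infinity. By (9), for $t\le\tau$ the derivative of $u\mapsto\log P_u(B_t)$ is $O(t\delta)$, and so at most $\ell$ in absolute value. The Lebesgue density of $\nu_{B_t}$ is then at most $C\ell$, and its variance is at least $c\ell^{-2}$. Thus $B_\tau$ is regular and $\mathcal N$ always holds.

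By Lemma 13, under $P_z$ we have $S_\tau=\lambda z+o(\lambda)$ plus a stopped martingale of variance $O(\lambda)$. Hence $S_\tau/\lambda-Z\to0$ in $L^2$.

The variable $S_\tau$ is a function of $B_\tau$, and $f_{B_\tau}$ is the best predictor of $f(Z)$ from $B_\tau$. Since $f$ is Lipschitz, $f_{B_\tau}-f(Z)\to0$ in $L^2$. Lemma 3 gives $v_\lambda(Z)-f(Z)\to0$ in $L^2$ as well. Jensen's inequality and Proposition 12 complete the proof. ∎

**Proof of Corollary 7.** Again pass to subsequences. If $\lambda\to\infty$, then $\hat f(X)-f(Z)\to0$ in $L^2$, by Theorem 6 and Lemma 3. Parts 2 and 3 then follow from the strict monotonicity of $f$ and the identity in (10).

Suppose $\lambda$ is bounded. The lower bound in Lemma 3 rules out $L^2$ consistency. For $Z>Z'$ we have $v_\lambda(Z)-v_\lambda(Z')\ge c\lambda(Z-Z')$, while both forest errors are $o(\lambda)$ in $L^2$. This proves part 2.

Under symmetry, $v_\lambda(0)=1/2$. So $v_\lambda(z)-1/2$ has the sign of $z$ and absolute value at least $c\lambda|z|$. The identity in (10) gives part 3. ∎

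**Proof of Corollary 8.** The function $e$ is continuous, satisfies $e(0)=\omega(1-\omega)>\omega/2$, and tends to zero at infinity. It is the minimum mean squared error for estimating $\mathbf 1\{Z=1\}$.

Lowering $\lambda$ amounts to adding independent Gaussian noise to the observation. The posterior $\Pi$ is strictly monotone in the observation, so it cannot be recovered from the noisier one. Hence $e$ is strictly decreasing, and $\lambda_c$ exists and is unique.

Assumption 2 holds with $f(z)=1/2+(1/2-\eta)z$. Both $\mathbb E[\Pi\,\mathbf 1\{Z=-1\}]$ and $\mathbb E[(1-\Pi)\mathbf 1\{Z=1\}]$ equal $e(\lambda)$. Consequently,

$$
v_\lambda(-1)=\eta+(1-2\eta)\frac{e(\lambda)}{1-\omega},\qquad
v_\lambda(1)=\eta+(1-2\eta)\Big(1-\frac{e(\lambda)}\omega\Big).
$$

The first value is at most $\bar f<1/2$. The second is above $1/2$ for $\lambda>\lambda_c$ and below it for $\lambda<\lambda_c$. Theorem 6 gives the two limits.

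Finally, $\bar f=\omega v_\lambda(1)+(1-\omega)v_\lambda(-1)$. By Lemma 3, both $v_\lambda(1)-\bar f$ and $\bar f-v_\lambda(-1)$ are at least $c\lambda$. The training frequency differs from $\bar f$ by $O(n^{-1/2})=o(\lambda)$ in $L^2$. Theorem 6 therefore gives the last claim. ∎
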